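# A Sharp NP-Hardness Threshold for Multi-Agent Systems with Partially Independent Bernoulli Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately mean-square stability of a decomposable multi-agent system on an undirected graph can be tested in polynomial time. Packets arrive with a known uniform probability $p$, but the correlation between the two directions of each link is only known to lie in an interval of width $w>0$. One linear matrix inequality is conservative by at most the factor $1+w/2$ in the noise variance. Achieving any smaller constant is NP-hard, even for a fixed agent (of high order) on graphs of fixed degree. For unrestricted correlation, the threshold is $1+1/(2\max\{p,1-p\})$. The worst-case $H_2$-norm is NP-hard to approximate within any constant.

## I. Introduction

A network of identical linear agents with perfect communication can be analysed one Laplacian eigenvalue at a time [1], [2]. The reduction is lossless, and it leaves a number of agent-sized conditions that is linear in the size of the multi-agent system (MAS). It is natural to ask how much of this survives when packets are lost at random.

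Hespe, Saadabadi, Datar, Werner and Tang [3] obtained linearly scaling linear matrix inequalities (LMIs) for mean-square stability (MSS) and $H_2$-performance under Bernoulli packet loss. Their loss model is unusually permissive. Earlier work has the two directions of a link fail together [4], [5] or independently [6], whereas [3] leaves their correlation unspecified. With a block-repeated Lyapunov matrix, also used in [6], this correlation drops out of the calculation, so the LMIs certify all correlation patterns at once. They are only sufficient, and [3] closes by asking whether a less restricted Lyapunov matrix could give a lossless reduction.

If the correlations are known, exact analysis takes polynomial time, by a Lyapunov equation or a mean-square small gain theorem [7], [8]. The same is true if the admissible noise covariances have a largest element in the semidefinite order [8]. The covariances allowed in [3] all have the same diagonal, so no two of them are comparable.

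Many robust stability problems are known to be NP-hard [9]–[11] or hard to approximate [12]. Those reductions encode an instance in freely chosen system matrices and uncertainty directions. They do not cover scalability in the sense of [3], where the agent is fixed, all links have the same weight and loss probability, and only the graph grows. To our knowledge, no complexity lower bound was known for this setting.

### A. Contributions

The main contribution is the pair of matching bounds in Theorems 6 and 7. Let conservatism be the factor that a test loses in the tolerable noise variance. For the loss model of [3], a polynomial-time test has conservatism at most
$$c^\star=1+\frac1{2\max\{p,1-p\}}\in\left(\tfrac32,2\right].$$
Every smaller constant is NP-hard to achieve for some fixed agent and fixed vertex degree, both of which depend on the constant. Unless P = NP, there is therefore no lossless polynomial-time test at the generality of [3]. We obtain the threshold for every interval of correlations.

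Three further results complement these bounds. Without any complexity assumption, no test based on one Lyapunov matrix for all correlation patterns can improve on $c^\star$, even if that matrix is unstructured (Corollary 8). The worst-case $H_2$-norm is NP-hard to approximate within any constant (Theorem 9). Agents that exchange scalar messages do admit a lossless LMI stability test of polynomial size (Theorem 10).

The hardness results start from Chan's theorem on constraint satisfaction [13]. The main new step is Lemma 5, in which one fixed agent evaluates an arbitrary bounded-degree instance encoded in an unweighted graph.

### B. Outline

Section II states the problem. Section III studies second moments of the random Laplacian and contains the lemmas behind the reduction. The main results are proved in Section IV and illustrated in Section V. Section VI concludes, and the two longer proofs are in the appendices.

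## II. Problem Statement

### A. Notation and Definitions

Let $[m]=\{1,\dots,m\}$ and $J_m=\mathbf 1_m\mathbf 1_m^T/m$, and let $\mathbf e_i$ be the $i$th unit vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\varrho$ for the spectral radius.

The communication graph is simple, undirected and unweighted, with $N$ vertices and link set $\mathcal E$. For $e=\{i,j\}$ with $i<j$, put $b_e=\mathbf e_i-\mathbf e_j$ and $a_e=\mathbf e_i+\mathbf e_j$. The nominal Laplacian is $L^0=\sum_eb_eb_e^T$.

### B. Decomposable Systems with Unknown Link Correlation

Let $\alpha_{ij}(k)\in\{0,1\}$ indicate whether agent $i$ receives the packet of agent $j$ at time $k$, and define
$$L(k)=\sum_{\{i,j\}\in\mathcal E}\Big(\alpha_{ij}(k)\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^T+\alpha_{ji}(k)\,\mathbf e_j(\mathbf e_j-\mathbf e_i)^T\Big).$$
We consider the decomposable system of [3] with decoupled input and output matrices,
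$$\begin{aligned}x(k+1)&=\big(I_N\otimes A^d+L(k)\otimes A^c\big)x(k)+(I_N\otimes B^d)w(k),\\ z(k)&=(I_N\otimes C^d)x(k).\end{aligned}\tag{1}$$
The matrices $A^d,A^c,B^d,C^d$ are called the *agent*.

**Assumption 1.** The pairs $(\alpha_{ij}(k),\alpha_{ji}(k))$ are independent across links and time, and their laws do not depend on $k$. Each entry equals 1 with probability $p\in(0,1)$. If $\rho_e$ is the correlation coefficient of the pair on link $e$, then $\theta_e=(1-\rho_e)/2$ lies in $\Theta=[\underline\theta,\bar\theta]$, where
$$0\le\underline\theta<\bar\theta\le\frac1{2\max\{p,1-p\}}.\tag{2}$$

*Remark.* Put $v=p(1-p)$. Then $\Pr(\alpha_{ij}\ne\alpha_{ji})=4v\theta_e$, and this probability can take any value in $[0,2\min\{p,1-p\}]$. The largest interval in (2) thus gives the partially independent loss of [3]. Symmetric loss has $\theta_e=0$ and independent loss has $\theta_e=1/2$.

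Throughout, let $\omega_0(\theta)=1-\theta$ and $\omega_1(\theta)=\theta$. Their maxima on $\Theta$ are $\bar\omega_0=1-\underline\theta$ and $\bar\omega_1=\bar\theta$, and we set
$$c^\star=\bar\omega_0+\bar\omega_1=1+\bar\theta-\underline\theta.\tag{3}$$

### C. Stability Margin and Conservatism

A system is MSS if $\mathbb E\|x(k)\|^2\to0$ for zero input and every initial state. Its squared $H_2$-norm is the expected output energy of the impulse response, summed over all scalar inputs.

**Theorem 1** (Conditions for MSS [14, Ch. 3]). *Let the $A(k)$ be i.i.d. with finitely many values, and put $\mathcal T(Q)=\mathbb E[A^TQA]$. The following are equivalent:*

1. *The system $x(k+1)=A(k)x(k)$ is MSS.*
2. *$\varrho(\mathbb E[A\otimes A])<1$.*
3. *$\mathcal T(Q)\prec Q$ for some $Q\succ0$.*
4. *The equation $Q=\mathcal T(Q)+I$ has a unique solution, and this solution is positive definite.*

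As is usual for multiplicative noise, we measure the distance to instability by scaling the noise variance. Define
$$\Delta(k)=L(k)-pL^0,\qquad L_s(k)=pL^0+\sqrt s\,\Delta(k).$$

**Definition 1** (Margin and Conservatism). The MAS is *robustly MSS at scale $s\ge0$* if (1), with $L_s$ in place of $L$, is MSS for every $\theta\in\Theta^{\mathcal E}$. The *margin* $\mu\in[0,\infty]$ is the supremum of these $s$, and is zero if there are none. A test has *conservatism at most $c$* if it accepts only systems with $\mu>1$ and accepts all systems with $\mu>c$.

By Theorem 1 and (5) below, robust MSS at one scale implies it at all smaller scales. By continuity of $\varrho$ and compactness of $\Theta^{\mathcal E}$, it also persists at slightly larger scales. Hence it holds at scale $s$ if and only if $\mu>s$. In particular, $\mu>1$ means that (1) is MSS for all loss processes allowed by Assumption 1, and conservatism 1 means lossless.

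## III. Expected Products of Laplacian Matrices

### A. Weighted Expected Laplacians

Let $\mathcal T_{\theta,s}$ be the operator of Theorem 1 for the matrices $I_N\otimes A^d+L_s(k)\otimes A^c$, and let $\bar A=I_N\otimes A^d+pL^0\otimes A^c$. For $y\in\{0,1\}$, define $\mathcal N_e^y(Q)=vE_{e,y}^TQE_{e,y}$, where
$$E_{e,0}=b_eb_e^T\otimes A^c,\qquad E_{e,1}=a_eb_e^T\otimes A^c.$$
The next lemma extends the calculations for symmetric loss in [4], [5] and for identity weight in [3, Lemma 4].

**Lemma 2** (Weighted Expectation). *There are uncorrelated zero-mean variables $\xi_e$ and $\zeta_e$ with variances $v\omega_0(\theta_e)$ and $v\omega_1(\theta_e)$, independent across links, such that*
$$\Delta=\sum_e(\xi_eb_e+\zeta_ea_e)\,b_e^T.\tag{4}$$
*Consequently,*
$$\mathcal T_{\theta,s}(Q)=\bar A^TQ\bar A+s\sum_e\sum_{y=0}^1\omega_y(\theta_e)\,\mathcal N_e^y(Q).\tag{5}$$

*Proof.* Take $\xi_e=(\alpha_{ij}+\alpha_{ji})/2-p$ and $\zeta_e=(\alpha_{ij}-\alpha_{ji})/2$, which gives (4). Their variances are $v(1\pm\rho_e)/2$. They are uncorrelated because $\alpha_{ij}$ and $\alpha_{ji}$ have equal variance. All cross terms in the expectation therefore vanish. ∎

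The correlation thus divides a fixed variance between two noise directions on each link. For $Q=I_N\otimes\tilde Q$ we have $\mathcal N_e^0(Q)=\mathcal N_e^1(Q)$, which is why $\theta$ does not appear in the LMIs of [3].

### B. Polynomials in the Random Laplacian

An *ordered polynomial* is an expression
$$\Phi(X_1,\dots,X_T)=\sum_{S\subseteq[T]}\varphi_S\prod_{t\in S}X_t$$
with scalar coefficients, in which factors with larger index stand further to the left. We write $\Phi_s=\Phi(L_s(1),\dots,L_s(T))$.

**Lemma 3** (Polynomials as Agents). *For every ordered polynomial with rational coefficients, there are two rational agents with the following properties on every graph and for every $\theta$.*

1. *The first gives an MSS system at scale $s$ if and only if $\varrho(\mathbb E[\Phi_s\otimes\Phi_s])<1$.*
2. *The second has strictly lower triangular $A^d$ and $A^c$, and gives the squared $H_2$-norm $\mathbb E\|\Phi_1\|_F^2$.*

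*Proof.* Give each agent one scalar state for every pair $(t,S)$ with $0\le t\le T$ and $S\subseteq[t]$. Let $x_{t,S}\in\mathbb R^N$ collect these states over the network. For $t\ge1$, set
$$x_{t,S}(k+1)=\begin{cases}L_s(k)\,x_{t-1,S\setminus\{t\}}(k)&\text{if }t\in S,\\ x_{t-1,S}(k)&\text{if }t\notin S.\end{cases}$$
The first agent closes the loop by $x_{0,\emptyset}(k+1)=\sum_S\varphi_Sx_{T,S}(k)$. This system has the form (1), and
$$x_{0,\emptyset}(k+T+1)=\Phi\big(L_s(k),\dots,L_s(k+T-1)\big)\,x_{0,\emptyset}(k).\tag{6}$$
On each residue class of $k$ modulo $T+1$, the recursion (6) is driven by i.i.d. copies of $\Phi_s$. For $k\ge T$, every other state is a bounded linear function of a recent value of $x_{0,\emptyset}$. Theorem 1 gives the first claim.

The second agent uses $x_{0,\emptyset}(k+1)=w(k)$ and $z=\sum_S\varphi_Sx_{T,S}$ instead. Its impulse response has only one sample that can be non-zero, and that sample is $\Phi_1$. ∎

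### C. Encoding Hard Instances in a Graph

The reduction passes through the following optimization problem.

**Definition 2** (Product Instance). Let $\ell\ge3$. An *$(\ell,D,\eta)$-instance* has disjoint sets of *sites* $U_1,\dots,U_\ell$ with union $U$, and $m$ *terms*. In each *layer* $t\in[\ell]$, term $j\in[m]$ has a site $u(j,t)\in U_t$ and a bit $y(j,t)$. We require the following.

- (i) Every site belongs to exactly $D$ terms.
- (ii) $y(j,\ell-1)=y(j,\ell)=1$ for all $j$.
- (iii) $\|W_\ell W_{\ell-1}-J_m\|\le\eta$. Here, for $t\in\{\ell-1,\ell\}$, the $(j',j)$ entry of $W_t$ is $1/D$ if $u(j,t)=u(j',t)$ and zero otherwise.

For $\vartheta\in\Theta^U$, define
$$F(\vartheta)=\frac1m\sum_{j=1}^m\prod_{t=1}^\ell\omega_{y(j,t)}\big(\vartheta_{u(j,t)}\big),\qquad F^*=\max_{\vartheta}F(\vartheta),\qquad \bar F=\frac1m\sum_{j=1}^m\prod_{t=1}^\ell\bar\omega_{y(j,t)}.$$

**Lemma 4** (Hard Instances). *Let $1\le c<c^\star$. There are arbitrarily large $\ell$, each with constants $\beta>0$ and $\gamma>c^\ell\beta$, for which the following holds. For every $\eta>0$ there is a $D$ such that it is NP-hard to distinguish $(\ell,D,\eta)$-instances with $F^*\ge\gamma$ from those with $F^*\le\beta$. All instances produced by the reduction have $\bar F\ge\gamma$.*

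*Proof.* See Appendix A. ∎

**Lemma 5** (Realization by a Lossy Network). *Fix $p$, $\Theta$, $\ell\ge3$, $D$ and $\eta\in(0,1/9]$. There are an integer $d$, an ordered polynomial $\Phi$ with rational coefficients, and a polynomial-time map from $(\ell,D,\eta)$-instances to connected $d$-regular graphs with the following properties. The graph has disjoint non-empty link sets $\mathcal E_u$ for $u\in U$. With $\vartheta_u$ denoting the average of $\theta_e$ over $\mathcal E_u$:*

- *(a) For all $\theta\in\Theta^{\mathcal E}$ and $s\in[1,2]$,*
$$\big|s^{-\ell}\varrho(\mathbb E[\Phi_s\otimes\Phi_s])-F(\vartheta)\big|\le6\sqrt\eta.$$
- *(b) $\big|m^{-1}\max_\theta\mathbb E\|\Phi_1\|_F^2-F^*\big|\le4\eta$.*
- *(c) There are $\theta(1),\dots,\theta(T)\in\{\underline\theta,\bar\theta\}$ such that, if all links use $\theta(k)$ at time $k$, then $\varrho(\mathbb E[\Phi_1\otimes\Phi_1])\ge\bar F-6\sqrt\eta$.*

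*Proof.* See Appendix B. ∎

*Remark.* Neither $\Phi$ nor $d$ depends on the instance. In the network, a signal visits the sites of a term in turn. At each site only the component generated by $\xi_e$, or only that generated by $\zeta_e$, is passed on, so the energy is multiplied by $s\omega_0$ or $s\omega_1$. The last two layers redistribute the energy among the terms. As in expander-walk gap amplification [15], this prevents a small set of favourable terms from determining the growth rate.

## IV. Limits of Analysis with Unknown Correlation

### A. A Test with Bounded Conservatism

**Theorem 6** (Upper Bound). *Under Assumption 1, accept the MAS if there is a $Q\succ0$ with*
$$\bar A^TQ\bar A-Q+\sum_e\big(\bar\omega_0\,\mathcal N_e^0(Q)+\bar\omega_1\,\mathcal N_e^1(Q)\big)\prec0.\tag{7}$$
*This test has conservatism at most $c^\star$. For rational data, it can be evaluated exactly in polynomial time.*

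*Proof.* Since $\mathcal N_e^y(Q)\succeq0$, inequality (7) implies $\mathcal T_{\theta,1}(Q)\prec Q$ for all $\theta\in\Theta^{\mathcal E}$. Hence $\mu>1$.

Next, give every link the value $\theta^\star=\bar\omega_1/c^\star$. Then $\omega_y(\theta^\star)=\bar\omega_y/c^\star\le\bar\omega_y$ for both $y$, so $\theta^\star\in\Theta$. Moreover, (7) is exactly $\mathcal T_{\theta^\star,c^\star}(Q)\prec Q$. It is therefore feasible whenever $\mu>c^\star$.

By Theorem 1, feasibility is decided by solving one rational linear system and checking its solution for positive definiteness. ∎

*Remark.* Normalizing the pointwise maximum of a family of probability vectors is Shtarkov's construction from universal coding [16]. For the loss model of [3] with $p\ne1/2$, it selects a positive reference correlation, which tends to $1/3$ as $p\to1$.

### B. The Matching Lower Bound

**Theorem 7** (Sharp NP-Hardness). *Fix $p$ and $\Theta$ as in Assumption 1, and let $1\le c<c^\star$. There are a rational agent and an integer $d$ such that it is NP-hard to distinguish connected $d$-regular graphs with $\mu\le1$ from those with $\mu>c$. In particular, deciding robust MSS is coNP-hard for this agent. Unless P = NP, no polynomial-time test has conservatism at most $c$.*

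*Proof.* Take $\ell,\beta,\gamma$ from Lemma 4. Choose $\eta\in(0,1/9]$ and a rational $g>0$ with
$$c^\ell\big(\beta+6\sqrt\eta\big)<g^{-2}<\gamma-6\sqrt\eta.\tag{8}$$
Lemma 4 then supplies $D$, and Lemma 5 supplies $d$ and $\Phi$. Use the first agent of Lemma 3 for the polynomial $g\Phi$. All these choices are made before the instance is given. Map the instance to its graph by Lemma 5.

Suppose that $F^*\ge\gamma$, and let $\vartheta$ be a maximizer. Put $\theta_e=\vartheta_u$ on $\mathcal E_u$, and choose the remaining $\theta_e\in\Theta$ arbitrarily. By Lemma 5(a),
$$g^2\varrho(\mathbb E[\Phi_1\otimes\Phi_1])\ge g^2\big(\gamma-6\sqrt\eta\big)>1.$$
The system is not MSS for this loss process, so $\mu\le1$.

Suppose that $F^*\le\beta$. Since $c\in[1,2]$, every $\theta\in\Theta^{\mathcal E}$ satisfies
$$g^2\varrho(\mathbb E[\Phi_c\otimes\Phi_c])\le g^2c^\ell\big(\beta+6\sqrt\eta\big)<1.$$
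The system is robustly MSS at scale $c$, so $\mu>c$. ∎

*Remark.* The theorem places no restriction on the form of the test, which may use the entire graph. It applies to arbitrarily short intervals $\Theta$, although the problem is solvable in polynomial time when $\theta$ is known.

Tests based on one Lyapunov matrix obey the same limit unconditionally.

**Corollary 8** (Common Lyapunov Matrices). *For $p$, $\Theta$ and $c$ as in Theorem 7, there is a MAS with $\mu>c$ for which no $Q\succ0$ satisfies $\mathcal T_{\theta,1}(Q)\prec Q$ for both uniform patterns $\theta\equiv\underline\theta$ and $\theta\equiv\bar\theta$.*

*Proof.* Apply the reduction above to an unsatisfiable formula. The resulting instance has $F^*\le\beta$ and $\bar F\ge\gamma$, so $\mu>c$. A common $Q$ would make the second moments decay under every deterministic switching between the two patterns. Repeat the sequence of Lemma 5(c) with period $T+1$. Then (6) is driven by i.i.d. matrices whose second-moment spectral radius is at least $g^2(\gamma-6\sqrt\eta)>1$, which contradicts decay. ∎

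### C. Worst-Case $H_2$-Performance

Let $h^*$ be the maximum of the $H_2$-norm of (1) over $\theta\in\Theta^{\mathcal E}$. This is the quantity bounded by [3, Theorem 7].

**Theorem 9** (No Constant Factor for the $H_2$-Norm). *Fix $p$ and $\Theta$ as in Assumption 1, and let $R\ge1$. There are a rational agent and an integer $d$ such that computing a number in $[h^*,Rh^*]$ is NP-hard on connected $d$-regular graphs. On all these graphs, the agent passes the stability test [3, Theorem 6].*

*Proof.* Fix $c\in(1,c^\star)$ and take $\ell$ in Lemma 4 so large that $c^\ell>R^2$. Choose $\eta\in(0,1/9]$ with $\gamma-4\eta>R^2(\beta+4\eta)$. Use the second agent of Lemma 3 for the polynomial of Lemma 5. By Lemma 5(b), the two cases give $(h^*)^2\ge m(\gamma-4\eta)$ and $(h^*)^2\le m(\beta+4\eta)$. Any number in $[h^*,Rh^*]$ distinguishes them.

Since $A^d$ and $A^c$ are strictly lower triangular, one diagonal similarity makes both norms arbitrarily small. The eigenvalues of $L^0$ lie in $[0,2d]$, so in those coordinates the identity satisfies the LMIs of [3, Theorem 6]. ∎

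### D. A Lossless Test for Scalar Messages

When $A^c$ has rank one, the maximization over $\theta$ separates across links.

**Theorem 10** (Rank-One Coupling). *Let Assumption 1 hold, and let $A^c=fg^T$ for vectors $f$ and $g$. Put*
$$n_e(\tau,Q)=v(1-\tau)(b_e\otimes f)^TQ(b_e\otimes f)+v\tau(a_e\otimes f)^TQ(a_e\otimes f).$$
*Then $\mu>1$ if and only if there are $Q\succ0$ and scalars $r_e\ge\max\{n_e(\underline\theta,Q),n_e(\bar\theta,Q)\}$ with*
$$\bar A^TQ\bar A-Q+\sum_er_e\,(b_e\otimes g)(b_e\otimes g)^T\prec0.\tag{9}$$

*Proof.* By (5), link $e$ contributes $n_e(\theta_e,Q)(b_e\otimes g)(b_e\otimes g)^T$ to $\mathcal T_{\theta,1}(Q)$. Since $n_e$ is affine in $\tau$, the condition is sufficient.

Conversely, let $\mu>1$. The solution $Q_\theta\succ0$ of $Q=\mathcal T_{\theta,1}(Q)+I$ is continuous in $\theta$, so some $\theta$ maximizes $\operatorname{tr}Q_\theta$. Let $\theta'_e$ maximize $n_e(\cdot,Q_\theta)$ on $\Theta$. Then $\mathcal T_{\theta',1}(Q_\theta)+I\succeq Q_\theta$. Iterating this monotone map gives
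$$Q_{\theta'}\succeq\mathcal T_{\theta',1}(Q_\theta)+I\succeq Q_\theta.$$
Maximality of the trace forces equality throughout. Thus $Q=Q_\theta$ and $r_e=n_e(\theta'_e,Q_\theta)$ satisfy (9). ∎

*Remark.* This is the classical policy improvement argument. A version for non-negative matrices with independently uncertain rows appears in [17].

## V. Example: Complete Graphs

Two systems on the complete graph show that neither (7) nor the test of [3] dominates the other. We take $\underline\theta=0$.

Consider first-order consensus with $A^d=1$, $A^c=-\kappa$ and $0<\kappa pN<2$. As in [3], we project the dynamics onto the disagreement space with $\Pi=I_N-J_N$. Since $\|\Pi b_e\|^2=2$ and $\|\Pi a_e\|^2=2-4/N$,
$$\mathcal T_{\theta,s}(\Pi)=(1-\kappa pN)^2\Pi+2sv\kappa^2\sum_e(1-2\theta_e/N)\,b_eb_e^T.$$
Symmetric loss is the worst case, and $L^0=N\Pi$ gives
$$\mu=\frac{2-\kappa pN}{2\kappa(1-p)}.$$
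The test of [3] accepts exactly when $\mu>1$. The projected version of (7) accepts exactly when $\mu>c^\star-2\bar\theta/N$.

Now take, without projection,
$$A^d=\begin{bmatrix}0&3\\0&0\end{bmatrix},\qquad A^c=\frac{A^{dT}-A^d}{pN}.$$
The LMIs of [3] at the eigenvalues $0$ and $N$ would make $A^d$ and $A^{dT}$ contractions in a common norm. They are infeasible, because $A^dA^{dT}$ has the eigenvalue 9.

On the other hand, $\bar A^2=0$ and $\|\bar A\|=3$. With $Q=I+\bar A^T\bar A\preceq10I$ and $\mathbb E[\Delta^T\Delta]=2vL^0$, we obtain
$$\mathcal T_{\theta,s}(Q)-Q\preceq\Big(\frac{180\,s(1-p)}{pN}-1\Big)I.$$
Hence $\mu\ge pN/(180(1-p))$. The test of [3] thus has no finite bound on its conservatism, while (7) accepts this system for all large $N$.

## VI. Conclusions and Future Work

If the correlation between opposite directions of a link is only known to lie in an interval, the constant $c^\star$ in (3) is the least conservatism of a polynomial-time stability test, unless P = NP. It is also, unconditionally, the least conservatism of a test based on a common Lyapunov matrix. Removing the block-repeated structure used in [3] can therefore reduce the conservatism from unbounded to $c^\star\le2$, and no further.

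The agent order and vertex degree in the lower bound are very large, and we make no hardness claim for small agents. The least rank of $A^c$ for which exact analysis is hard remains open. Moreover, (7) has polynomial rather than linear cost, and it would be useful to know whether $c^\star$ can be approached with linear scaling.

## Appendix A: Proof of Lemma 4

We use the following case of [13, Theorem 1.1]. It is obtained from the balanced pairwise independent subgroup $\{(a+ib)_{i\in[r]}:a,b\in\mathbb Z_q\}$ of $\mathbb Z_q^r$. Constraint weights are replaced by repetitions, at an arbitrarily small additive loss.

**Theorem 11** (Chan [13]). *Let $r\ge3$, let $q\ge r$ be prime, and let $\varepsilon>0$. Consider lists of constraints, each of which involves $r$ distinct $\mathbb Z_q$-valued variables and accepts exactly $q^2$ tuples. It is NP-hard to distinguish lists in which a fraction at least $1-\varepsilon$ can be satisfied from lists in which at most a fraction $q^{2-r}+\varepsilon$ can be satisfied.*

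We also use explicit expanders [18, Ch. 21]. For every $\eta'>0$ there is an $h$ such that, for every $m'$, one can construct in polynomial time an $h$-regular multigraph on $m'$ vertices, with loops allowed, whose normalized adjacency matrix is within $\eta'$ of $J_{m'}$ in spectral norm.

*1) Parameters.* Choose $r\ge3$ with $c^\star4^{-1/r}>c$. By the binomial theorem, for every $n$ there is an $n_1$ such that
$$\binom n{n_1}\pi\ge\frac{(c^\star)^n}{n+1},\qquad\text{where }\pi=\bar\omega_1^{\,n_1}\bar\omega_0^{\,n-n_1}\le1.$$
These binomial coefficients tend to infinity because $c^\star>1$. For large $n$, Bertrand's postulate gives a prime $q\ge r$ with $\frac12\binom n{n_1}\le q\le\binom n{n_1}$. Set
$$\ell=rn+2,\qquad\gamma=\tfrac12\bar\omega_1^2\pi^rq^{-2},\qquad\beta=3(r/q)^r.$$
Since $q\le2^n$,
$$\frac\gamma\beta\ge\frac{\bar\omega_1^2}{6r^r}\left(\frac{(c^\star)^n}{2(n+1)}\right)^r4^{-n}.$$
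The $\ell$th root of the right-hand side tends to $c^\star4^{-1/r}$. Hence $\gamma>c^\ell\beta$ for all large $n$.

*2) Conjunctions.* Call the largest satisfiable fraction of a list its *value*. Apply Theorem 11 with $\varepsilon=q^{2-r}$. Replace each constraint by the $q^2$ mutually exclusive conjunctions that prescribe one of its accepted tuples. The value is now at least $q^{-2}/2$ in the positive case and at most $2q^{-r}$ in the negative case.

Replace each variable by $r$ separate variables, one for each position in a conjunction. This does not decrease the value, and it increases it by at most the factor $r^r$. Indeed, if each original variable independently takes one of its $r$ values at random, then a satisfied conjunction stays satisfied with probability at least $r^{-r}$. The negative case now has value at most $2(r/q)^r$. Let $m_0$ be the number of conjunctions.

*3) Bounded occurrence.* This step is the standard expander degree reduction; compare [19]. Put $\eta'=\min\{\eta,(r/q)^r/r\}$ and let $h$ be the corresponding expander degree.

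For each variable $x$, create one copy per conjunction containing $x$, and place an expander on these copies. Replace conjunction $j$ by the $h^r$ conjunctions indexed by $(j,i_1,\dots,i_r)$ with $i_a\in[h]$. In position $a$, the new conjunction uses the $i_a$th neighbour of the copy belonging to $j$, and it prescribes the same value as before. Every copy occurs exactly $D=h^r$ times, and the value does not decrease.

Given an assignment to the copies, let $P_x$ be the distribution of the value at a uniformly random copy of $x$. Let $P_{x,j}$ be the distribution at a random neighbour of the copy belonging to $j$. Apply the expander bound to the indicator vector of each $z\in\mathbb Z_q$ and sum over $z$. This gives
$$\operatorname*{avg}_{j\ni x}\sum_z\big(P_{x,j}(z)-P_x(z)\big)^2\le\eta'^2,$$
so the average of $\max_z|P_{x,j}(z)-P_x(z)|$ is at most $\eta'$.

The satisfied fraction is the average over $j$ of a product of $r$ numbers $P_{x,j}(z)$. Replacing each $P_{x,j}$ by $P_x$ changes it by at most $r\eta'$. The result is the expected fraction of the previous conjunctions satisfied by an independent random assignment. The negative case therefore has value at most $2(r/q)^r+r\eta'\le\beta$.

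*4) Sites and bits.* Encode the elements of $\mathbb Z_q$ by distinct binary words of length $n$ with $n_1$ ones. Give each copy $n$ sites. Each new conjunction becomes a term whose first $rn$ layers list the sites of its $r$ copies, together with the bits of the prescribed words.

Let $U_{\ell-1}$ and $U_\ell$ be copies of $[m_0]$, and take one more $h$-regular expander on $[m_0]$, with normalized adjacency matrix $H$. Term $(j,i_1,\dots,i_r)$ uses site $j$ in layer $\ell-1$ and the $i_1$th neighbour of $j$ in layer $\ell$, both with bit 1. Conditions (i) and (ii) hold.

For $t\in\{\ell-1,\ell\}$, let $V_t$ be the term–site incidence matrix divided by $\sqrt D$. It has orthonormal columns, and $W_t=V_tV_t^T$. Moreover, $V_\ell^TV_{\ell-1}=H$. Hence
$$W_\ell W_{\ell-1}-J_m=V_\ell(H-J_{m_0})V_{\ell-1}^T,$$
which proves (iii).

*5) The gap.* All codewords have $n_1$ ones, so $\bar F=\bar\omega_1^2\pi^r\ge\gamma$.

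In the positive case, encode an optimal assignment by $\vartheta=\bar\theta$ on its ones and $\vartheta=\underline\theta$ on its zeros. Use $\bar\theta$ in the last two layers. Each satisfied conjunction contributes the product $\bar\omega_1^2\pi^r$, so $F^*\ge\gamma$.

In the negative case, take any $\vartheta$. For the $n$ sites of one copy, the numbers $\prod_i\omega_{y_i}(\vartheta_i)$ form a probability distribution on words $y\in\{0,1\}^n$. Draw a word independently for each copy and decode it, assigning an arbitrary value if it is not a codeword. The factors from the last two layers are at most 1. Thus $F(\vartheta)$ is at most the expected satisfied fraction, which is at most $\beta$. ∎

## Appendix B: Proof of Lemma 5

Layer indices are cyclic modulo $\ell$, and we put $W_t=I_m$ for $t\le\ell-2$.

*1) A norm for random matrices.* We use the variance norm familiar from matrix concentration inequalities,
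$$\|X\|_*=\max\big\{\|\mathbb E[X^TX]\|,\ \|\mathbb E[XX^T]\|\big\}^{1/2}.$$
It satisfies the triangle inequality, because $\|\mathbb E[X^TX]\|=\max_{\|x\|=1}\mathbb E\|Xx\|^2$. Conditioning gives $\|XY\|_*\le\|X\|_*\|Y\|_*$ for independent $X$ and $Y$. For arbitrary $X$ and $Y$,
$$\|\mathbb E[X\otimes Y]\|\le\|X\|_*\|Y\|_*.\tag{10}$$
Indeed, for deterministic $V$ and $V'$, the Cauchy–Schwarz inequality gives
$$|\mathbb E\operatorname{tr}(V'^TXVY^T)|^2\le\mathbb E\|X^TV'\|_F^2\;\mathbb E\|VY^T\|_F^2\le\|X\|_*^2\|Y\|_*^2\|V'\|_F^2\|V\|_F^2.$$
Both $a_ea_e^T$ and $b_eb_e^T$ are at most $2(\mathbf e_i\mathbf e_i^T+\mathbf e_j\mathbf e_j^T)$. By (4), a $d$-regular graph therefore has $\|\Delta\|_*^2\le4vd$.

*2) The graph.* Greedily label the terms with $\ell D$ labels so that terms sharing a site have different labels. The *colour* $\kappa(j)$ of a term is its label together with its bit string. There are $K=\ell D2^{\ell-2}$ possible colours, and we write $y_t(\kappa)$ for the $t$th bit of colour $\kappa$.

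Identify the pairs $(t,\kappa)$ with the integers in $[\ell K]$ and call them *markers*. For a marker $\nu=(t,\kappa)$, the pairs $\{u(j,t),u(j,t+1)\}$ with $\kappa(j)=\kappa$ form a matching on $U$. Let $\Pi_\nu$ be its adjacency matrix. Also put $\bar t=\ell K+t$ for $t\in[\ell]$.

Let $M\ge4D+4$ be an even integer, to be fixed in step 4, and define
$$\Gamma=\prod_{\nu=1}^{\ell K+\ell}\big(\{-1,1\}\times[M^\nu]\big).$$
Each coordinate of a point $g\in\Gamma$ has a sign and an index. Let $\tau_\nu$ flip the sign of coordinate $\nu$, and let $\sigma_\nu$ replace its index $i$ by $M^\nu+1-i$. These are commuting involutions without fixed points, and we use the same symbols for their permutation matrices.

The vertex set is $U\times\Gamma$, and there are two kinds of links.

- A link in *direction* $\nu$ joins $(u,g)$ and $(u,g')$ if $g$ and $g'$ differ only in coordinate $\nu$ and have opposite signs there.
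- For each marker $\nu$ and each pair $\{u,u'\}$ in its matching, *bridges* join $(u,g)$ to $(u',\sigma_\nu g)$ and to $(u',\sigma_\nu\tau_\nu g)$, for all $g$.

Bridges of different markers change different coordinates, so the graph is simple. By (i), each vertex meets $4D$ bridges, so the graph is regular of degree $d=4D+\sum_\nu M^\nu$. It has $N\le\ell m|\Gamma|$ vertices and can be constructed in polynomial time.

Each set $\{u\}\times\Gamma$ is connected, and the sites of a term are joined by bridges. If the graph were disconnected, the indicator of the terms in one component would be a non-constant fixed vector of $W_\ell W_{\ell-1}$. This contradicts (iii), since $\eta<1$.

For $u\in U_t$, let $\mathcal E_u$ consist of the $|\Gamma|M^{\bar t}/2$ links in direction $\bar t$ within $\{u\}\times\Gamma$.

*3) Spectral filters.* The Laplacian is
$$L^0=I\otimes L_\Gamma+4DI-\sum_{\nu\in[\ell K]}\Pi_\nu\otimes\sigma_\nu(I+\tau_\nu),\tag{11}$$
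where $L_\Gamma$ is the Laplacian of a Cartesian product of complete bipartite graphs. The last sum is the adjacency matrix of the bridges and has norm at most $4D$.

The $\nu$th factor of the product has Laplacian eigenvalues $0$, $M^\nu$ and $2M^\nu$, of which the first and last are simple. For a set $S$ of directions, let $\chi_S(g)$ be $|\Gamma|^{-1/2}$ times the product of the signs of $g$ in the coordinates $S$. These vectors are orthonormal, and $\chi_S$ is an eigenvector of $L_\Gamma$ with eigenvalue $2\sum_{i\in S}M^i$. By uniqueness of base-$M$ expansions, this eigenvalue is simple and at distance at least $M$ from all others.

For a marker $\nu=(t,\kappa)$, let $S_\nu$ consist of

- all markers other than $\nu$,
- the direction $\overline{t+1}$, and
- the direction $\bar t$ if $y_t(\kappa)=0$.

Write $\chi_\nu=\chi_{S_\nu}$ and $\lambda_\nu=4D+2\sum_{i\in S_\nu}M^i$. For every marker $\nu'\ne\nu$ we have $(I+\tau_{\nu'})\chi_\nu=0$. Hence (11) gives
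$$L^0(x\otimes\chi_\nu)=(\lambda_\nu x-2\Pi_\nu x)\otimes\chi_\nu.$$
On the invariant subspace $\mathbb R^U\otimes\chi_\nu$, the eigenvalues of $L^0$ are within 2 of $\lambda_\nu$. On its orthogonal complement, they are at distance at least $M-4D\ge4$ from $\lambda_\nu$.

Fix a continuous function $f_\nu$ with $f_\nu(\lambda)=(\lambda_\nu-\lambda)/2$ for $|\lambda-\lambda_\nu|\le2$ and $f_\nu(\lambda)=0$ for $|\lambda-\lambda_\nu|\ge3$. It does not depend on the instance, and
$$f_\nu(L^0)=\Pi_\nu\otimes\chi_\nu\chi_\nu^T.\tag{12}$$

*4) Passing through one layer.* For $t\le\ell-2$, let $\mathcal P_t$ be the set of pairs $(\kappa,\kappa)$ and put $g_t^2=|\Gamma|/(8vM^{\bar t})$. For the last two layers, let $\mathcal P_t$ contain all pairs of colours and put $g_t^2=|\Gamma|/(8vM^{\bar t}D)$. With independent copies $\Delta^{t,\kappa,\kappa'}$ of $\Delta$, define
$$X_t=g_t\sum_{(\kappa,\kappa')\in\mathcal P_t}f_{(t,\kappa')}(L^0)\,\Delta^{t,\kappa,\kappa'}\,f_{(t-1,\kappa)}(L^0)^2,\qquad X=X_\ell\cdots X_1.\tag{13}$$

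Consider one summand, with $\nu=(t-1,\kappa)$ and $\nu'=(t,\kappa')$. By (12), it equals
$$\big(\Pi_{\nu'}Y\Pi_\nu^2\big)\otimes\chi_{\nu'}\chi_\nu^T,\qquad Y=(I\otimes\chi_{\nu'})^T\Delta^{t,\kappa,\kappa'}(I\otimes\chi_\nu).$$
The largest element of $S_\nu$ is $\bar t$. For $t=1$ this uses $y_\ell(\kappa)=1$. We insert (4) and split the links into three classes.

*Directions above $\bar t$.* The vector $\chi_\nu$ has the same value at both ends of such a link, so the link contributes nothing to $Y$.

*Direction $\bar t$.* These links contribute a diagonal matrix $Y'$ with independent zero-mean entries. The vector $\chi_\nu$ changes sign across each of them, while $\chi_{\nu'}$ does so exactly if $y_t(\kappa')=0$. Each link thus contributes $\pm4\xi_e/|\Gamma|$ if $y_t(\kappa')=0$, and $\pm4\zeta_e/|\Gamma|$ otherwise. For $u\in U_t$, summing over $\mathcal E_u$ gives
$$\mathbb E\big[(Y'_{uu})^2\big]=\frac{8vM^{\bar t}}{|\Gamma|}\,\omega_{y_t(\kappa')}(\vartheta_u).\tag{14}$$

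*Bridges and directions below $\bar t$.* These links form a regular graph of degree $d'\le3M^{\bar t-1}$, and they contribute $Y''=Y-Y'$. Take such a link with ends at the sites $u$ and $u'$, which may coincide. The images of $a_e$ and $b_e$ under $(I\otimes\chi_\nu)^T$ or $(I\otimes\chi_{\nu'})^T$ have the form $|\Gamma|^{-1/2}(\pm\mathbf e_u\pm\mathbf e_{u'})$. Such a vector has squared norm at most $4/|\Gamma|$, and its outer product is at most $2(\mathbf e_u\mathbf e_u^T+\mathbf e_{u'}\mathbf e_{u'}^T)/|\Gamma|$. Each site carries $|\Gamma|d'$ link ends. Therefore
$$\|Y''\|_*^2\le\frac{8vd'}{|\Gamma|},\qquad\text{and so}\qquad\|g_tY''\|_*\le\sqrt{3/M}.\tag{15}$$

We now identify the contribution of the matrices $Y'$. Put
$$\psi_{j,t}=\mathbf e_{u(j,t)}\otimes\chi_{(t-1,\kappa(j))},\qquad\Psi_t=[\psi_{1,t},\dots,\psi_{m,t}].$$
The columns of $\Psi_t$ are orthonormal, because distinct terms differ in site or in colour.

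In $\Pi_{\nu'}Y'\Pi_\nu^2$, only sites $u$ covered by both matchings contribute. As $\ell\ge3$, such a site lies in $U_t$. It equals $u(j,t)=u(j',t)$ for unique terms $j$ and $j'$ of colours $\kappa$ and $\kappa'$, and it contributes $Y'_{uu}\,\psi_{j',t+1}\psi_{j,t}^T$ to the summand. Distinct pairs $(j',j)$ use different sites or different copies of $\Delta$.

Let $\Omega_t$ be the diagonal matrix with entries $\omega_{y(j,t)}(\vartheta_{u(j,t)})$. By (14) and (15),
$$\|X_t-\Psi_{t+1}Z_t\Psi_t^T\|_*\le K^2\sqrt{3/M},$$
where $Z_t$ has independent zero-mean entries whose variances are the entries of $\Omega_tW_t$. The row and column sums of $\Omega_tW_t$ are at most 1, so $\|Z_t\|_*\le1$.

Different layers are independent. With $Z=\Psi_1Z_\ell\cdots Z_1\Psi_1^T$, we obtain $\|Z\|_*\le1$ and
$$\|X-Z\|_*\le\big(1+K^2\sqrt{3/M}\big)^\ell-1\le\eta/3,\tag{16}$$
where we now fix $M$ large enough. This choice depends only on $\ell$, $D$ and $\eta$.

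*5) Approximation by an ordered polynomial.* The agents cannot apply $L^0$ itself, but they can average. For a window of $n$ time steps, put $\hat L=(pn)^{-1}\sum_kL_s(k)$. For $s\le2$, independence in time gives
$$\|\hat L-L^0\|_*^2\le\frac{8vd}{p^2n}.$$
By step 1, a product of $i$ such averages over successive disjoint windows converges to $(L^0)^i$ in $\|\cdot\|_*$ as $n\to\infty$. The spectrum of $L^0$ lies in $[0,2d]$. By the Weierstrass theorem, ordered polynomials therefore approximate $f_\nu(L^0)$ and $f_\nu(L^0)^2$ to any accuracy. Likewise, $L_s(k)-p\hat L$ approximates $\sqrt s\,\Delta(k)$. All these bounds are uniform in the instance, in $\theta$ and in $s\in[1,2]$.

Give every factor of every summand in (13) its own time interval. Order the intervals by layer, and from right to left within each summand. Each $\Delta^{t,\kappa,\kappa'}$ is then the noise $\Delta(k)$ of a time step of its own. Substituting the approximations into (13) yields an ordered polynomial $\Phi$.

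Factors that are multiplied are independent, and their number and norms are bounded independently of the instance. We can thus ensure that
$$\|s^{-\ell/2}\Phi_s-X\|_*\le\frac{\eta}{3\sqrt{\ell|\Gamma|}}\tag{17}$$
for all instances, all $\theta$ and all $s\in[1,2]$. Each of the finitely many monomials has uniformly bounded norm, so the coefficients can be taken rational.

*6) Proof of (a).* Let $\Xi$ have the orthonormal columns $\psi_{j,1}\otimes\psi_{j,1}$. Since the entries of the $Z_t$ are independent with zero mean,
$$\mathbb E[Z\otimes Z]=\Xi B\,\Xi^T,\qquad B=\Omega_\ell W_\ell\cdots\Omega_1W_1.$$
By (ii), $\Omega_{\ell-1}$ commutes with $W_{\ell-1}$. By (iii), $B$ is therefore within $\eta$ of
$$B_0=\Omega_\ell J_m\Omega_{\ell-1}\cdots\Omega_1.$$
The matrix $G=\Xi B_0\Xi^T$ has rank at most one, norm at most 1 and trace $F=F(\vartheta)$.

By (16) and (17), $\|s^{-\ell/2}\Phi_s-Z\|_*\le\eta$. Inequality (10) then gives
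$$s^{-\ell}\,\mathbb E[\Phi_s\otimes\Phi_s]=G+E,\qquad\|E\|\le\eta(2+\eta)+\eta\le4\eta.$$

Put $\delta=3\sqrt\eta\le1$. If $z\in\mathbb C$ satisfies $|z|\ge\delta$ and $|z-F|\ge\delta$, then $G^2=FG$ implies
$$\big\|(zI-G)^{-1}\big\|=\left\|\frac Iz+\frac G{z(z-F)}\right\|\le\frac2{\delta^2}<\frac1{4\eta}.$$
For every $\varepsilon\in[0,1]$, the spectrum of $G+\varepsilon E$ thus lies in the two open discs of radius $\delta$ about $0$ and $F$. In particular, $\varrho(G+E)\le F+\delta$.

If $F>2\delta$, the discs are disjoint, and by continuity one eigenvalue remains in the disc about $F$. If $F\le2\delta$, the bound $\varrho(G+E)\ge F-2\delta$ is trivial. In both cases $|\varrho(G+E)-F|\le2\delta=6\sqrt\eta$.

*7) Proof of (b).* The matrix $P=\sum_\kappa f_{(\ell,\kappa)}(L^0)^2$ is an orthogonal projection of rank $2m$, and $(X-Z)P=X-Z$. Using (16), (17) and $N\le\ell m|\Gamma|$, we get
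$$\big(\mathbb E\|\Phi_1-Z\|_F^2\big)^{1/2}\le\sqrt N\,\|\Phi_1-X\|_*+\sqrt{2m}\,\|X-Z\|_*\le\eta\sqrt m.$$
Also, $\mathbb E\|Z\|_F^2=\mathbf 1^TB\mathbf 1\le m$. Hence $m^{-1}\mathbb E\|\Phi_1\|_F^2$ is within $4\eta$ of
$$\frac1m\mathbf 1^TB_0\mathbf 1=\frac{\operatorname{tr}\Omega_\ell}m\cdot\frac{\operatorname{tr}(\Omega_{\ell-1}\cdots\Omega_1)}m.$$
Both this expression and $F$ are maximized by $\vartheta=\bar\theta$ on $U_\ell$, and they coincide for that choice. Every $\vartheta\in\Theta^U$ arises from some $\theta$, so the maximum of the expression is $F^*$.

*8) Proof of (c).* At the time step of $\Delta^{t,\kappa,\kappa'}$, let all links use $\bar\theta$ if $y_t(\kappa')=1$ and $\underline\theta$ otherwise. Use $\bar\theta$ at all other steps. The error bounds in steps 4 and 5 need only independence between time steps, so they remain valid. The entries of $\Omega_t$ are now $\bar\omega_{y(j,t)}$, and step 6 applies with $\operatorname{tr}G=\bar F$. ∎

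*Remark.* Theorem 7 also holds if only the disagreement dynamics are required to be stable. Let $\Pi=I_N-J_N$. Since $L_s(k)\mathbf 1=0$, projection replaces $\Phi_s$ in (6) by $\Pi\Phi_s\Pi$. Every $\chi_\nu$ is orthogonal to $\mathbf 1$, so $\Pi Z\Pi=Z$ and step 6 is unchanged.
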